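# Two-Stage Stochastic Variational Inequalities: the price of least-squares recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage expected residual minimization (ERM) model of Chen, Pong and Wets, a here-and-now flow is repaired by a least-squares recourse whose matrices are chosen by the modeler. We determine how much residual the best choice can leave. Travel times are deterministic BPR functions of degree $d>1$, there are $m$ congestible arcs, and the feasible sets are random, uniformly bounded, convex sets of nonnegative flows. Relative to the $\mathcal L^{d+1}$-norm of the optimal Beckmann value, the worst-case residual grows like $m^{(d-1)/2}$. This order is attained on acyclic networks with at most $m$ arcs in all, fixed demand and random capacities. When $J\le m$ recourse activities may be sign-constrained, one plus the worst-case ratio is of order $\min\{\sqrt m,\,m/J\}^{d-1}$, with constants depending only on $d$. The lower bound holds for every recourse cost that is a strictly convex quadratic plus an arbitrary function of $J$ linear measurements. It too is realized on networks, but without a polynomial bound on the number of uncongestible arcs.

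**Keywords:** stochastic variational inequalities, expected residual minimization, least-squares recourse, decision rules, Wardrop equilibrium, linear sketches.

**AMS Classification:** 90C33, 90C15, 90B20

## 1 Introduction

A two-stage model must say how a here-and-now decision is repaired once the uncertainty is revealed. For stochastic variational inequalities, one may require the repaired decision to be an exact equilibrium of the observed scenario [20]. One may instead prescribe a simple repair rule and minimize the expected residual it leaves. The ERM principle goes back to Chen and Fukushima [5]. Chen, Wets and Zhang [7] combined it with projection on the observed feasible set, and Chen, Pong and Wets [6] replaced the projection by a least-squares recourse with adjustable activities and costs. They suggest that suitable weights should essentially remove the second-stage violations. We ask how far such tuning can go.

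The problem to be studied is

$$
\begin{array}{ll}
\min_{x\in D} & \theta(x)+\lambda\,\mathbb E\big[r(\xi,u(\xi,x))+\tfrac12\langle y^*_\xi,Hy^*_\xi\rangle\big]\\[2pt]
\text{where} & u(\xi,x)=x+Wy_\xi^*,\\[2pt]
& y^*_\xi=\operatorname{argmin}\{\tfrac12\langle y,Hy\rangle \mid x+Wy\in C_\xi,\ \ y_1,\dots,y_J\ge0\},
\end{array}\tag{1}
$$

with

- $D$ and $C_\xi$ the first-stage and second-stage sets of feasible flows;
- $r(\xi,u)=\max_{v\in C_\xi}\{\langle u-v,F(u)\rangle-\frac\alpha2\|u-v\|^2\}$ the regularized gap function [10] of the cost mapping $F$, and $\theta$ the same function with $D$ in place of $C_\xi$;
- $W$ the matrix of activities, $H$ a positive definite cost matrix, and $\alpha,\lambda>0$ fixed.

For $J=0$ this is problem (4) of [6]. We also allow $J$ *one-sided* activities, as is customary in stochastic programs with recourse. The first-stage decision, the number of unrestricted activities, and the matrices $W$ and $H$ may all be adapted to the distribution of $\boldsymbol\xi$.

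Suppose that $F$ comes from deterministic BPR travel times of degree $d>1$ on $m$ congestible arcs, and that $0\le J\le m$. Under Assumption 2.1 below, we show that the best value of (1), divided by $\lambda$ and by the $\mathcal L^{d+1}$-norm of the optimal Beckmann value, is at most a constant times

$$
s^{d-1},\qquad s:=\min\{\sqrt m,\ m/J\}\quad(s=\sqrt m\text{ if }J=0).\tag{2}
$$

This order is attained whenever $s$ exceeds a constant. For the cubic travel times used in the experiments of [6], the residual of the best least-squares recourse can therefore be of order $m$ times the equilibrium cost. The first $\sqrt m$ one-sided activities do not improve the worst-case order. Beyond that point each doubling of $J$ gains a factor $2^{d-1}$, and a bounded ratio requires $J$ of order $m$.

To our knowledge, no worst-case analysis of this recourse has been available. The nearest results in spirit concern robust linear optimization. Bertsimas and Goyal [3] found a square-root loss for affine policies, and El Housni and Goyal [9] established limits for piecewise static policies. In the opposite direction, parametric convex programs can represent or approximate very general rules when auxiliary variables and constraints are unlimited [12, 16]. Our theorem quantifies how many sign constraints are needed for the present problem.

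The closest technical relative is the estimation of $\ell_p$-norms, $p>2$, from linear sketches. About $m^{1-2/p}$ measurements are necessary and sufficient to estimate the norm of a fixed vector within a constant factor [1, 14], and Li, Lin, Woodruff and Zhang [17] obtained the trade-off for large factors. We borrow from this literature the hashing of nonnegative coordinates [8] and the idea of hiding peaks in noise. Its bounds do not apply here, for two reasons. Our recourse cost contains a full-rank quadratic form in addition to its measurements. Moreover, the flow is chosen by minimizing that cost, so it depends on the measurements. Hardt and Woodruff [11] showed that adaptively chosen inputs defeat linear sketches; we need one distribution of feasible sets that defeats every design.

In §2 we fix the setting and state the main theorem. The upper bound is proved in §3 and the lower bound in §4. In §5 the lower bounds are transferred to the multicommodity traffic model of [6].

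## 2 Least-squares recourse: formulation and main result

Throughout, $d>1$ and $p=d+1$. We write $a\lesssim b$ if $a\le\gamma b$ for a constant $\gamma$ depending only on $d$. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones.

**2.1 Assumption** *(i) On $\mathbb R^n_+$ one has $F=\nabla\Phi$, where*

$$
\Phi(u)=\sum_a\Big(\eta_a(Pu)_a+\frac{\tau_a}{p}(Pu)_a^{p}\Big).
$$

*Here $P$ is a nonnegative matrix whose rows are indexed by arcs, and $\eta_a,\tau_a\ge0$ are deterministic. At most $m$ arcs are congestible, meaning that $\tau_a>0$.*

*(ii) The sets $C_\xi$ are nonempty, closed, convex, measurable in $\xi$, and contained in a fixed compact subset of $\mathbb R^n_+$.*

*(iii) The set $D\subset\mathbb R^n_+$ is compact and convex, and contains the expectation of every measurable selection of $C_\xi$.*

*(iv) With $\Phi^*_\xi=\min_{C_\xi}\Phi$, the number $\sigma=(\mathbb E[(\Phi_\xi^*)^p])^{1/p}$ is positive.*

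The minimizers of the Beckmann potential $\Phi$ on $C_\xi$ are the second-stage equilibria. Their total travel time lies between $\Phi_\xi^*$ and $p\Phi^*_\xi$, so $\sigma$ measures the equilibrium cost.

**2.2 Example** Traffic instances. *In the model of [6, §5] there is one commodity per destination, and*

$$
C_\xi=\{u\ge0\mid Au=b_\xi,\ Pu\le c_\xi\},\qquad D=\{x\ge0\mid Ax=\mathbb E[b_\xi],\ Px\le\mathbb E[c_\xi]\}.
$$

**Detail.** The equations express flow conservation, and $P=(I,\dots,I)$ adds up the commodities. The travel time on arc $a$ at load $z$ is $\eta_a+\tau_az^d$. Conditions (i)–(iii) hold when the capacities are bounded and every scenario is feasible. □

**2.3 Definition** (Design). *A $J$-design is a pair $(W,H)$, of any width $N\ge J$, with $H\succ0$ and $WY=\mathbb R^n$, where $Y=\mathbb R^J_+\times\mathbb R^{N-J}$. Its recourse cost is*

$$
q(v)=\min\{\tfrac12\langle y,Hy\rangle\mid y\in Y,\ Wy=v\}.
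$$

*We denote by $\nu_J$ the infimum of the optimal value of (1) over all $J$-designs.*

For $J=0$, the condition $WY=\mathbb R^n$ is the rank assumption of [6]. In all cases $u(\xi,x)$ minimizes $q(u-x)$ over $u\in C_\xi$.

**2.4 Lemma** *For every $J$-design there are $B\succ0$, $S\in\mathbb R^{J\times n}$ and a function $\phi$ such that*

$$
q(v)=\tfrac12\langle v,Bv\rangle+\phi(Sv)\quad\text{for all }v\in\mathbb R^n.
$$

**Proof.** Let $B=(WH^{-1}W^\top)^{-1}$ and $y^0=H^{-1}W^\top Bv$, as in [6]. The solutions of $Wy=v$ are the vectors $y=y^0+y'$ with $Wy'=0$. They satisfy $\langle y,Hy\rangle=\langle v,Bv\rangle+\langle y',Hy'\rangle$. The constraints $y'_i\ge-y_i^0$, $i\le J$, depend on $v$ only through the first $J$ coordinates of $y^0$, which we call $Sv$. Minimize over $y'$. □

**2.5 Lemma** *Under Assumption 2.1, every $u\in C_\xi$ satisfies*

$$
\Phi(u)-\Phi^*_\xi-\tfrac\alpha2(\operatorname{diam}C_\xi)^2\ \le\ r(\xi,u)\ \le\ p\,\Phi(u).
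$$

**Proof.** For the first inequality, take for $v$ a minimizer of $\Phi$ in the definition of $r$ and use convexity. For the second, note that $\langle v,F(u)\rangle\ge0$ for $v\ge0$ and that $\langle u,F(u)\rangle\le p\Phi(u)$. □

**2.6 Theorem** (Price of least-squares recourse). *Fix $\alpha,\lambda>0$ and $0\le J\le m$. Let $\Pi(m,J)$ be the supremum of $\nu_J/(\lambda\sigma)$ over all instances satisfying Assumption 2.1. Then*

$$
s^{d-1}\ \lesssim\ 1+\Pi(m,J)\ \lesssim\ s^{d-1},\qquad s=\min\{\sqrt m,\,m/J\}.
$$

*The same holds if the supremum is restricted to traffic instances with at most $m$ congestible arcs. For $J=0$, it may be restricted to traffic instances with at most $m$ arcs in all.*

The upper bound is Theorem 3.3. The lower bounds are Corollary 4.5 and Theorems 5.2 and 5.3; they are trivial when $s$ is bounded by a constant.

**2.7 Remark** *For computation, [6] relaxes (1) with $J=0$ by letting $u_\xi\in C_\xi$ minimize the sum of the residual and the recourse cost. Theorem 3.7 there gives a sufficient condition for the two optimal values to agree. The relaxed value tends to $0$ as $H$ is scaled down: take equilibria in both stages. By Theorem 2.6, the unrelaxed value can stay of order $\lambda\sigma m^{(d-1)/2}$ for all $W$ and $H$.*

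## 3 A design with few one-sided activities

We first show that sign constraints can imitate an $\ell_p$-norm, using the tree construction of Ben-Tal and Nemirovski [2].

**3.1 Lemma** *Let $L$ be a power of two. There is a homogeneous system $\mathcal L(\zeta,t,t')\ge0$ of at most $13L$ linear inequalities, in variables $\zeta\in\mathbb R^L$, $t\in\mathbb R$ and an auxiliary vector $t'$, with the following properties.*

*(a) Every solution satisfies $\|\zeta\|_p\le2t$.*

*(b) For every $\zeta$ there is a solution with $t=\|\zeta\|_p$ and $\|t'\|_\infty\le\|\zeta\|_p$.*

**Proof.** Attach a variable to each node of a complete binary tree with $L$ leaves, with $t$ at the root. Require the variable at leaf $j$ to be at least $\pm\zeta_j$. Let $p'=p/(p-1)$. At a node of height $i\ge1$ whose children carry $a_1$ and $a_2$, put $M=(i+1)^2$ and require the variable to be at least

$$
\mu a_1+(1-\mu^{p'})^{1/p'}a_2\qquad\text{for }\mu=0,\tfrac1M,\dots,\tfrac{M-1}M.
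$$

All variables are then nonnegative. By Hölder duality and rounding $\mu$ down, the largest of these expressions lies between $(1-1/M)\|(a_1,a_2)\|_p$ and $\|(a_1,a_2)\|_p$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=\frac12$, we obtain (a). For (b), give each node the $\ell_p$-norm of the leaves below it. The number of inequalities is at most $2L+L\sum_{i\ge1}2^{-i}(i+1)^2=13L$. □

**3.2 Lemma** *Let $\mathcal N(v)=(\|Rv\|^2+\|R'v\|_p^2)^{1/2}$, where $R$ is any matrix. Suppose that either $R'=0$, or $R'$ has $L$ rows with $L$ a power of two and $13L\le J$. For every $\varepsilon>0$ there is a $J$-design with*

$$
\mathcal N(v)^2\le16\,q(v)\le8\,\mathcal N(v)^2+\varepsilon\|v\|^2\quad\text{for all }v.
$$

**Proof.** If $R'=0$, take $W=I$ and $H=R^\top R+(\varepsilon/8)I$, and append $J$ activities that have no effect.

Otherwise, pad the system of Lemma 3.1 to $J$ inequalities. Hoffman's error bound [13] says that the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities. With (a), it gives $\gamma>0$ such that

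$$
\|\zeta\|_p\le2t+\gamma\|\min\{\mathcal L(\zeta,t,t'),0\}\|\quad\text{for all }(\zeta,t,t').
$$

Take the activities $y=(y',v,t,t')$ with $y'\in\mathbb R^J_+$, and set

$$
Wy=v,\qquad \langle y,Hy\rangle=\|Rv\|^2+t^2+\tfrac{\gamma^2}4\|\mathcal L(R'v,t,t')-y'\|^2+\varepsilon'\|y\|^2 .
$$

Since $y'\ge0$, we have $\|\mathcal L-y'\|\ge\|\min\{\mathcal L,0\}\|$. Hence $\mathcal N(v)^2\le8\langle y,Hy\rangle$, which is the first inequality. For the second, use the solution in (b) with $y'=\mathcal L(R'v,t,t')$. Its norm is at most a fixed multiple of $\|v\|$, so it suffices to take $\varepsilon'>0$ small. □

**3.3 Theorem** (Upper bound). *Suppose Assumption 2.1 holds and $0\le J\le m$. Let $x$ minimize $\Phi$ on $D$. There is a $J$-design for which the objective of (1) at $x$ is $\lesssim\lambda\sigma s^{d-1}$.*

**Proof.** Define the linear maps

$$
\ell(v)=\frac1\sigma\sum_a\eta_a(Pv)_a,\qquad w_a(v)=\Big(\frac{\tau_a}{p\sigma}\Big)^{1/p}(Pv)_a .
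$$

We regard $w(v)$ as a vector in $\mathbb R^m$, so that $\Phi/\sigma=\ell+\|w\|_p^p$ on $\mathbb R^n_+$. We shall construct a possibly random seminorm $\mathcal N$ as in Lemma 3.2, and a number $\kappa$ with $1\le\kappa\lesssim s^{p-2}$, such that for every $v\ge0$

$$
\ell(v)\le\mathcal N(v),\qquad \|w(v)\|_p^p\le2^{p+1}\kappa\,\mathcal N(v)^p,\tag{3}
$$

$$
\mathbb E_{\mathcal N}[\mathcal N(v)^p]\lesssim\ell(v)^p+\|w(v)\|_p^p .\tag{4}
$$

If $J<26\sqrt m$, take $\mathcal N^2=\ell^2+m^{2/p-1}\|w\|^2$ and $\kappa=m^{(p-2)/2}$. Both properties follow from

$$
m^{1/p-1/2}\|w\|\le\|w\|_p\le\|w\|.\tag{5}
$$

If $J\ge26\sqrt m$, choose a power of two $L\in(J/26,J/13]$ and put $\kappa=(m/L)^{p-2}$. Assign the $m$ coordinates independently and uniformly to $L$ buckets. Let $(\Sigma w)_i$ be the sum of the coordinates in bucket $i$ minus $\mu:=L^{-1}\sum_aw_a$, and take

$$
\mathcal N^2=\ell^2+m^{2/p-1}\|w\|^2+\kappa^{-2/p}\|\Sigma w\|_p^2 .
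$$

Let $w\ge0$. A bucket containing a coordinate larger than $2\mu$ has sum at most $2(\Sigma w)_i$. Also $\mu\le\sqrt m\|w\|/L$. Separating the coordinates below and above $2\mu$, we obtain

$$
\|w\|_p^p\le(2\mu)^{p-2}\|w\|^2+2^p\|\Sigma w\|_p^p\le2^{p-2}\kappa\big(m^{1/p-1/2}\|w\|\big)^p+2^p\|\Sigma w\|_p^p .
$$

This proves (3). For (4) we use Rosenthal's inequality [21]: for independent centered $X_a$,

$$
\mathbb E\Big|\sum X_a\Big|^p\lesssim\sum\mathbb E|X_a|^p+\Big(\sum\mathbb EX_a^2\Big)^{p/2}.
$$

Applied to each bucket and combined with (5), it gives

$$
\mathbb E_{\mathcal N}\|\Sigma w\|_p^p\lesssim\|w\|_p^p+L^{1-p/2}\|w\|^p\le\big(1+(m/L)^{p/2-1}\big)\|w\|_p^p\le2\kappa\|w\|_p^p .
$$

Thus (4) holds as well.

Now let $u^*_\xi$ be a measurable selection of equilibria. By Assumption 2.1(iii) and Jensen's inequality,

$$
\Phi(x)\le\Phi(\mathbb E[u^*_\xi])\le\mathbb E[\Phi^*_\xi]\le\sigma .
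$$

The right-hand side of (4) is at most $(\Phi(v)/\sigma)^p+\Phi(v)/\sigma$. We may therefore fix $\mathcal N$ so that

$$
\mathcal N(x)^p+\mathbb E[\mathcal N(u^*_\xi)^p]\lesssim1 .
$$

Apply Lemma 3.2, with $\varepsilon$ so small that $\varepsilon\|u_\xi^*-x\|^2\le1$ for all $\xi$. The recourse flow $u_\xi=u(\xi,x)$ satisfies

$$
\mathcal N(u_\xi-x)^2\le16q(u_\xi-x)\le16q(u_\xi^*-x)\le8\,\mathcal N(u^*_\xi-x)^2+1 .
$$

Hence $\mathcal N(u_\xi)\le3\mathcal N(u_\xi^*)+4\mathcal N(x)+1$, and $\mathbb E[\mathcal N(u_\xi)^p]\lesssim1$. Lemma 2.5 and (3) now give $\mathbb E[r(\xi,u_\xi)]\lesssim\kappa\sigma$.

Finally, $\theta(x)=0$. Multiplying $H$ by a small positive number leaves $u_\xi$ unchanged and makes the expected recourse cost at most $\sigma$. □

## 4 Lower bound analysis

We construct feasible sets that join a flow with small random fluctuations to a set of flows with a few high peaks. A small amount of slack around the peaks lets the minimization cancel whatever the measurements see. The main difficulty is to do this for an arbitrarily ill-conditioned quadratic term while keeping the flows nonnegative.

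Let $\rho$ be an integer with $\max\{\sqrt m,2J+2\}\le\rho\le m$. Let $\delta\le1/400$ be a positive rational absolute constant, to be fixed in Lemma 4.2. Put

$$
h=\delta m/\rho,\qquad k=\lceil\rho^2/m\rceil,\qquad\text{so that}\qquad k\le\rho,\quad h^2k\le2\delta^2m .\tag{6}
$$

A scenario is a pair $\xi=(\epsilon,\mathbf j)$ of independent uniform elements of $\{-1,1\}^m$ and $\{1,\dots,m\}^k$. The sets of peaks and of slacks are

$$
Z_{\mathbf j}=\Big\{h\sum_{i=1}^k\beta_i\mathbf e_{j_i}\ \Big|\ \beta\in[0,1]^k,\ \sum_i\beta_i=\frac k2\Big\},\qquad K=\{v\mid\|v\|_\infty\le1,\ \|v\|\le\sqrt\rho\}.
$$

The support function of $K$ is the norm

$$
\|\omega\|_*=\min\{\|\omega'\|_1+\sqrt\rho\,\|\omega''\|\mid\omega=\omega'+\omega''\},
$$

which is familiar from the study of Rademacher sums [19].

The first two lemmas say that a slack can hide the fluctuations and the peaks from a given subspace.

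**4.1 Lemma** *Let $\Omega\subset\mathbb R^m$ be a subspace of dimension at most $2\rho$. With probability at least $1-e^{-\rho}$, there is $v\in6K$ with $\epsilon-v\perp\Omega$.*

**Proof.** Let $\|\omega\|_*=1$, with optimal decomposition $\omega'+\omega''$. By Hoeffding's inequality, outside an event of probability $e^{-9\rho/2}$,

$$
\langle\omega,\epsilon\rangle\le\|\omega'\|_1+3\sqrt\rho\|\omega''\|\le3 .
$$

The unit sphere of $(\Omega,\|\cdot\|_*)$ has a $\frac12$-net with at most $5^{2\rho}$ points. So, outside an event of probability $5^{2\rho}e^{-9\rho/2}\le e^{-\rho}$, we have $\langle\omega,\epsilon\rangle\le6\|\omega\|_*$ for all $\omega\in\Omega$. By separation, this means that $\epsilon\in6K+\Omega^\perp$. □

**4.2 Lemma** *If the absolute constant $\delta$ is small enough, the following holds for every subspace $\Omega$ of dimension at most $2\rho$. With probability at least $0.9$, there are $z\in Z_{\mathbf j}$ and $v\in K$ with $z-v\perp\Omega$.*

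**Proof.** Call $\mathbf j$ bad if the conclusion fails, and let $\pi$ be the probability of this event. For bad $\mathbf j$, separation gives $\omega\in\Omega$ with $\|\omega\|_*=1$ and $\langle\omega,z\rangle>1$ on $Z_{\mathbf j}$. Put $a=2/(hk)$. More than $k/2$ indices $i$ then satisfy $\omega_{j_i}>a$. Otherwise we could put all the weight $\beta$ on the remaining indices and get $\langle\omega,z\rangle\le1$.

Let $\gamma_0\ge1$, and draw $N=\lceil\gamma_0\rho/k\rceil\le2\gamma_0\rho/k$ independent copies of $\mathbf j$. Let $\omega^l$ be the vector just found if copy $l$ is bad, and $0$ otherwise. With independent random signs $\varsigma_l$, set

$$
\omega=\sum_l\varsigma_l\omega^l\in\Omega,\qquad G=\{j\mid|\omega_j|>a\}.
$$

If $\omega^l_j>a$, then $j\in G$ for at least one of the two values of $\varsigma_l$. Consequently, the expected fraction of the $Nk$ sampled indices that lie in $G$ is at least $\pi/4$.

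On the other hand, $G$ is small. Adding the optimal decompositions of the $\omega^l$ gives $\omega=\omega'+\omega''$ with $\|\omega'\|_1\le N$ and $\mathbb E\|\omega''\|^2\le N/\rho$. By (6),

$$
\mathbb E|G|\le\frac{2N}a+\frac{4N}{\rho a^2}=Nhk+\frac{Nh^2k^2}\rho\le2\gamma_0(\rho h+h^2k)\le6\gamma_0\delta m .
$$

We compare these estimates through the uniform law of large numbers [22, Theorem 8.3.23]. For $n'$ independent samples and a class of VC-dimension $\nu$, it bounds the expected largest difference between empirical frequency and probability by $\gamma_1\sqrt{\nu/n'}$, with $\gamma_1$ absolute. The sets $\{j\mid\omega_j>a\}$, $\omega\in\Omega$, form a class of VC-dimension at most $2\rho+1\le3\rho$, and $G$ is a disjoint union of two of them. Therefore

$$
\pi/4\le6\gamma_0\delta+2\gamma_1\sqrt{3/\gamma_0}.
$$

Choosing first $\gamma_0$ large and then $\delta$ small gives $\pi\le0.1$. □

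The third lemma supplies a descent direction in the leading eigenspace of the quadratic term. Its proof adapts the degrees-of-freedom computation for projections on convex sets [18].

**4.3 Lemma** *Let $\mathcal E\subset\mathbb R^m$ be a subspace with $\rho/2\le\dim\mathcal E\le\rho$, and let $\Gamma:\mathcal E\to\mathbb R^m$ be linear with norm at most $1$. With probability $1-O(1/\rho)$, where the constant is absolute, there is $g\in\mathcal E$ such that*

$$
\|\Gamma g\|_\infty\le1,\qquad\|g\|\le4\sqrt\rho,\qquad\langle\epsilon,g\rangle\ge\rho/48 .
$$

**Proof.** Let $\mathcal G=\{g\in\mathcal E\mid\|\Gamma g\|_\infty\le1\}$. This polyhedron contains $0$, so $\|\operatorname{prj}_{\mathcal G}v\|\le\|\operatorname{prj}_{\mathcal E}v\|$ for all $v$.

The map $\psi=\operatorname{prj}_{\mathcal E}-\operatorname{prj}_{\mathcal G}$ is continuous and piecewise affine. At almost every $v$, the Jacobian of $\operatorname{prj}_{\mathcal G}$ is the orthogonal projector on the subspace of $\mathcal E$ cut out by the constraints active at $g=\operatorname{prj}_{\mathcal G}v$. Hence the Jacobian of $\psi$ is an orthogonal projector whose rank is at most the number of active constraints. That number is at most $\|\Gamma g\|^2\le\|\operatorname{prj}_{\mathcal E}v\|^2$.

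Let $U$ be uniform on $[-1,1]^m$. The diagonal entries of a projector are nonnegative, so integration by parts gives

$$
\mathbb E\langle U,\psi(U)\rangle=\sum_j\mathbb E\Big[\frac{1-U_j^2}2\,\partial_j\psi_j(U)\Big]\le\tfrac12\,\mathbb E\|\operatorname{prj}_{\mathcal E}U\|^2 .
$$

It follows that $\mathbb E\langle U,\operatorname{prj}_{\mathcal G}U\rangle\ge\frac12\mathbb E\|\operatorname{prj}_{\mathcal E}U\|^2$.

Consider the convex function

$$
f(v)=\max_{g\in\mathcal G}\{\langle v,g\rangle-\tfrac14\|g\|^2\}.
$$

The maximum is attained at $\nabla f(v)=\operatorname{prj}_{\mathcal G}(2v)$. We can couple $\epsilon$ with $U$ so that $\mathbb E[\epsilon\mid U]=U$. Jensen's inequality and the choice $g=\operatorname{prj}_{\mathcal G}U$ then yield

$$
\mathbb Ef(\epsilon)\ge\mathbb Ef(U)\ge\tfrac14\mathbb E\|\operatorname{prj}_{\mathcal E}U\|^2=\tfrac1{12}\dim\mathcal E\ge\rho/24 .
$$

Let $\epsilon^{(j)}$ be $\epsilon$ with coordinate $j$ resampled. The Efron–Stein inequality [4, Theorem 3.1] and convexity give

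$$
\operatorname{Var}f(\epsilon)\le\sum_j\mathbb E\big[(f(\epsilon)-f(\epsilon^{(j)}))_+^2\big]\le4\,\mathbb E\|\nabla f(\epsilon)\|^2\le16\rho .
$$

Also, $\|\operatorname{prj}_{\mathcal E}\epsilon\|^2$ has mean at most $\rho$ and variance at most $2\rho$. By Chebyshev's inequality, with probability $1-O(1/\rho)$ we have both $f(\epsilon)\ge\rho/48$ and $\|\operatorname{prj}_{\mathcal E}\epsilon\|\le2\sqrt\rho$. Take $g=\nabla f(\epsilon)$. □

Set

$$
\Lambda_0=48\cdot49,\qquad \Lambda=7+4\Lambda_0,\qquad t_0=1/(48\Lambda^2).
$$

Fix a rational polytope $\hat K$ with $K\subset\hat K\subset2K$, and define

$$
X_\xi=\operatorname{conv}\big(\{\epsilon\}\cup(Z_{\mathbf j}+\Lambda\hat K)\big).
$$

Every $z\in X_\xi$ can be written as

$$
z=(1-t)\epsilon+t(\bar z+\bar v),\qquad t\in[0,1],\quad\bar z\in Z_{\mathbf j},\quad\bar v\in\Lambda\hat K .\tag{7}
$$

Coordinatewise, $2\Lambda\mathbf 1+z\ge t\bar z\ge0$. Moreover $\|\bar z\|_p^p\ge h^p\sum_i\beta_i^p\ge k(h/2)^p$.

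**4.4 Theorem** (Attraction to the peaks). *Let $m$ exceed a suitable absolute constant, and let*

$$
f(z)=\tfrac12\langle z,Mz\rangle+\langle\ell,z\rangle+\phi(Sz),
$$

*where $M\succ0$, $\ell\in\mathbb R^m$, $S\in\mathbb R^{J\times m}$, and $\phi$ is an arbitrary real function on the range of $S$. With probability at least $\frac12$, every minimizer $z$ of $f$ on $X_\xi$ satisfies*

$$
\|2\Lambda\mathbf 1+z\|_p^p\ge k\,(t_0h/2)^p .
$$

**Proof.** We shall find, with probability at least $\frac12$, one direction that is feasible and strictly descending at every point (7) with $t<t_0$.

*Clipping the spectrum.* Multiply $f$ by a positive constant so that the $\rho$-th largest eigenvalue of $M$ equals $1$. Let $V$ be the span of $\rho$ leading orthonormal eigenvectors. Let $\bar M$ agree with the identity on $V$ and with $M$ on $V^\perp$. Write

$$
|v|=\langle v,\bar Mv\rangle^{1/2}\le\|v\|,\qquad T=\operatorname{tr}\bar M\ge\rho .
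$$

Let $\mathcal S$ be the span of $\ell$ and the rows of $S$, and put

$$
\Omega=\mathcal S+V,\qquad\mathcal E=\{g\in V\mid M^{-1}g\perp\mathcal S\}.
$$

Since $\dim\mathcal S\le J+1\le\rho/2$, we have $\dim\Omega\le2\rho$ and $\rho/2\le\dim\mathcal E\le\rho$. The restriction of $M^{-1}$ to $\mathcal E$ has norm at most $1$.

*The good event.* Consider the following five properties of a scenario.

(a) $T/2\le|\epsilon|^2\le2T$.

(b) $|z|\le\sqrt T/8$ for all $z\in Z_{\mathbf j}$.

(c) There is $v_1\in6K$ with $\epsilon-v_1\perp\Omega$.

(d) There are $z_0\in Z_{\mathbf j}$ and $v_2\in K$ with $z_0-v_2\perp\Omega$.

(e) There is $g\in\mathcal E$ with $M^{-1}g\in4K$, $\|g\|\le4\sqrt\rho$ and $\langle\epsilon,g\rangle\ge\rho/48$.

The variable $|\epsilon|^2$ has mean $T$ and variance at most $2\operatorname{tr}\bar M^2\le2T$. Hence (a) fails with probability $O(1/\rho)$. Properties (c), (d) and (e) are covered by Lemmas 4.1, 4.2 and 4.3.

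For (b), note that

$$
\max_{z\in Z_{\mathbf j}}|z|\le h\sup_{\|w\|\le1}\sum_{i=1}^k|(\bar M^{1/2}w)_{j_i}| .
$$

For fixed $w$, each term of the sum has mean at most $m^{-1/2}$. By symmetrization and the contraction principle [4, Chapter 11], the expected supremum of the centered sum is at most

$$
2\,\mathbb E\Big\|\sum_i\varsigma_i\bar M^{1/2}\mathbf e_{j_i}\Big\|\le2\sqrt{kT/m},
$$

where the $\varsigma_i$ are independent signs. Using $k\le T$ and (6), we get

$$
\mathbb E\max_{z\in Z_{\mathbf j}}|z|\le3h\sqrt{kT/m}\le5\delta\sqrt T .
$$

So (b) fails with probability at most $40\delta\le0.1$. As $\rho\ge\sqrt m$, all five properties hold with probability at least $\frac12$ when $m$ is large. We assume them from now on.

*The direction.* Define

$$
\Delta=(z_0-v_2)-(\epsilon-v_1)-\Lambda_0M^{-1}g,\qquad\tilde\Delta=(z_0-v_2)-(\epsilon-v_1)-\Lambda_0g .
$$

Each of the three terms of $\Delta$ is orthogonal to $\mathcal S$. Thus $S\Delta=0$ and $\langle\ell,\Delta\rangle=0$. The first two terms lie in $V^\perp$, and $g\in V$, so $M\Delta=\bar M\tilde\Delta$. Consequently $\phi(Sz)$ is constant along $\Delta$, and the derivative of $f$ at $z$ in that direction equals $\langle z,\bar M\tilde\Delta\rangle$.

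Furthermore, $\epsilon+\Delta\in Z_{\mathbf j}+\Lambda K$. If $z$ is as in (7) and $0\le t'\le1-t$, then

$$
z+t'\Delta=(1-t-t')\epsilon+t(\bar z+\bar v)+t'(\epsilon+\Delta)\in X_\xi .
$$

So $\Delta$ is feasible whenever $t<1$.

*Descent.* By (b)–(d),

$$
|z_0-v_2+v_1|^2\le(\sqrt T/8+7\sqrt\rho)^2\le T/32+98\rho .
$$

Using $\bar Mg=g$, (a) and (e), we obtain

$$
\begin{aligned}
\langle\epsilon,\bar M\tilde\Delta\rangle&\le-\tfrac12|\epsilon|^2+\tfrac12|z_0-v_2+v_1|^2-\Lambda_0\langle\epsilon,g\rangle\\
&\le-\frac T4+\frac T{64}+49\rho-\frac{\Lambda_0\rho}{48}\le-\frac T8 .
\end{aligned}
$$

The triangle inequality and $\rho\le T$ give $|\tilde\Delta|\le2\Lambda\sqrt T$. Likewise, $|z-\epsilon|\le3\Lambda t\sqrt T$ for $z$ as in (7). Hence

$$
\langle z,\bar M\tilde\Delta\rangle\le-T/8+6\Lambda^2tT<0\qquad\text{if }t<t_0 .
$$

Every minimizer therefore has $t\ge t_0$, and the estimates following (7) complete the proof. □

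**4.5 Corollary** *There is $s_0$, depending only on $d$, with the following property. If $s\ge s_0$, there is an instance satisfying Assumption 2.1, with $n=m$ and finitely many scenarios, such that for every $J$-design and every $x\in\mathbb R^n$,*

$$
r(\xi,u(\xi,x))\gtrsim s^{d-1}\max_{\xi'}\Phi^*_{\xi'}\quad\text{with probability at least }\tfrac12 .\tag{8}
$$

*In particular, $\nu_J\gtrsim\lambda\sigma s^{d-1}$.*

**Proof.** Take $\rho=\max\{\lceil\sqrt m\,\rceil,2J+2\}$, so that $m/\rho\ge s/4$. For $s_0$ large, $\rho\le m$ and Theorem 4.4 applies.

Let $C_\xi=2\Lambda\mathbf 1+X_\xi$, let $D$ be the convex hull of these polytopes, and let $\Phi(u)=\frac\tau p\|u\|_p^p$. The point $2\Lambda\mathbf 1+\epsilon$ is feasible, so

$$
0<\Phi^*_\xi\le\bar\Phi:=\tfrac\tau p(2\Lambda+1)^pm .
$$

Choose $\tau$ so large that $\frac\alpha2(\operatorname{diam}C_\xi)^2\le\bar\Phi$ for all $\xi$.

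By Lemma 2.4, the function $z\mapsto q(2\Lambda\mathbf 1+z-x)$ has the form required in Theorem 4.4. Since $kh^p\ge\delta^pm(m/\rho)^{p-2}$, with probability at least $\frac12$ we have $\Phi(u(\xi,x))\gtrsim s^{d-1}\bar\Phi$. Lemma 2.5 gives $r\ge\Phi(u(\xi,x))-2\bar\Phi$, and (8) follows if $s_0$ is large. All terms in the objective of (1) are nonnegative, which proves the last assertion. □

## 5 Implementation on traffic networks

Multicommodity flows can simulate linear programs, as shown by Itai [15]. We need a version in which one network serves all scenarios and the flow is an affine function of the original variables.

**5.1 Lemma** *Let $R$ be a matrix with $N$ columns, entries in $\{0,\pm1\}$ and no zero row, and let $\beta\in\mathbb R^N$ be positive. There are an acyclic network with $O(N+\operatorname{nnz}R)$ arcs, a demand vector $b$ and an injective affine map $w\mapsto u(w)$ with the following properties.*

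*(a) For each $i$, a distinguished arc has load $w_i$ under $u(w)$.*

*(b) If $\mathcal W=\{w\mid0\le w\le\beta,\ Rw\le g\}$ is nonempty, there are capacities $c$ such that*

$$
\{u\ge0\mid Au=b,\ Pu\le c\}=u(\mathcal W).
$$

**Proof.** For each column $i$, create a commodity with demand $\beta_i$ and two internally disjoint routes, labeled $+$ and $-$. Denote their flows by $w_i$ and $\beta_i-w_i$. The first arc of route $+$ is the distinguished one.

For each nonzero entry $R_{li}$, reserve an interior arc $a^+_{li}$ on route $+$ and an interior arc $a_{li}^-$ on route $-$. Both have capacity $\beta_i$, and all reserved arcs are node-disjoint. For each row $l$, create a separate arc $a_l$.

For each nonzero entry $R_{li}$, with sign $\varsigma$, create a further commodity with demand $\beta_i$ and its own origin and destination. Add the following arcs:

- from its origin to the tails of $a_l$ and $a_{li}^{\varsigma}$;
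- from the head of $a_l$ to the tail of $a_{li}^{-\varsigma}$;
- from the heads of $a^+_{li}$ and $a^-_{li}$ to its destination.

The network is acyclic, and every arc leaving the routes of column $i$ ends at a sink. Hence every commodity has exactly two routes. For the commodity $(l,i)$, one passes through $a_{li}^{\varsigma}$, and the other through $a_l$ and $a_{li}^{-\varsigma}$.

The arcs $a^\pm_{li}$ together carry $2\beta_i$, so both are saturated. The commodity $(l,i)$ therefore sends $w_i$ through $a_l$ if $\varsigma=+$, and $\beta_i-w_i$ if $\varsigma=-$. All flows are thus affine functions of $w$, and the load on $a_l$ is

$$
(Rw)_l+\sum_{i:R_{li}=-1}\beta_i .
$$

Give $a_l$ the capacity $g_l+\sum_{i:R_{li}=-1}\beta_i$, and give all remaining arcs a capacity equal to the total demand. □

An equation counts as two inequalities. A row can be switched off in a given scenario by making $g_l$ large.

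**5.2 Theorem** (Networks, general $J$). *If $s\ge s_0$, the instance in Corollary 4.5 can be replaced by a traffic instance on an acyclic network with $m$ congestible arcs, fixed demand and random capacities.*

**Proof.** The finitely many sets $2\Lambda\mathbf 1+X_\xi$ are rational polytopes. Describe each by inequalities with integer coefficients. Replace each coordinate by enough copies, constrained to be equal, that all coefficients become $0$ or $\pm1$. Collect the rows for all scenarios in one matrix $R$. In scenario $\xi$, switch off the rows that belong only to other scenarios.

Lemma 5.1 gives a network whose feasible set is the image of $2\Lambda\mathbf 1+X_\xi$ under a fixed injective affine map. For each coordinate, give the distinguished arc of one copy the travel time $\tau z^d$. Give all other arcs zero travel time.

Composing $q(\cdot-x)$ with an injective affine map preserves the form required in Theorem 4.4. The proof of Corollary 4.5 now applies, with $\tau$ chosen after the network. □

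This network may have very many uncongestible arcs. For the original model of [6], a network of linear size suffices.

**5.3 Theorem** (Networks of linear size, $J=0$). *For every $m$ exceeding a constant that depends only on $d$, there is a traffic instance on an acyclic network with at most $m$ arcs in all, fixed demand and random capacities, with the following property. For every $0$-design and every $x\in\mathbb R^n$,*

$$
r(\xi,u(\xi,x))\gtrsim m^{(d-1)/2}\max_{\xi'}\Phi_{\xi'}^*\quad\text{with probability at least }\tfrac1{96}.
$$

**Proof.** Let $N$ be large and $h=\lfloor\sqrt N/7\rfloor$. A scenario consists of independent uniform elements $\epsilon\in\{-1,1\}^N$, $j\in\{1,\dots,N\}$ and $o\in\{0,1\}$. Its feasible set will be the segment, in variables $(t,z)\in\mathbb R\times\mathbb R^N$, with endpoints

$$
(1-o,\ \epsilon)\qquad\text{and}\qquad(o,\ h\mathbf e_j).
$$

*The network.* Introduce variables $w_i=1+z_i\in[0,h+2]$ for $i\le N$, variables $t_1,\dots,t_h\in[0,1]$, and $t'\in[0,h]$. Impose in every scenario the equations $t_i=t_1=:t$ and $t'=\sum_it_i$, so that $t'=ht$.

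The segment is obtained by prescribing, for each $i$, the value of one of the six forms

$$
w_i+at+a't',\qquad a=\pm1,\quad a'\in\{0,\pm1\}.
$$

Indeed, one takes $a=(2o-1)\epsilon_i$, with $a'=1-2o$ for $i=j$ and $a'=0$ otherwise. These rows have $O(N)$ nonzero entries in total. Lemma 5.1 realizes all scenarios in one network with $O(N)$ arcs, so we may take $N$ to be a fixed fraction of $m$.

Give the distinguished arcs of $w_1,\dots,w_N$ the travel time $\tau z^d$, and all other arcs zero travel time. Then $0<\Phi^*_\xi\le\bar\Phi:=\frac\tau p2^pN$.

*The recourse.* The recourse flow minimizes a fixed strictly convex quadratic $f(t,z)$ on the segment. Write

$$
f(0,z)+f(1,z)=\bar f(z)+\text{const},\qquad\bar f(z)=\langle z,Mz\rangle+\langle\ell,z\rangle,\quad M\succ0,
$$

and put $\mu=\operatorname{tr}M+\|\ell\|/\sqrt3$.

Consider $X=\langle\epsilon,M\epsilon\rangle+|\langle\ell,\epsilon\rangle|$. We have $\mathbb E|\langle\ell,\epsilon\rangle|\ge\|\ell\|/\sqrt3$ by Khintchine's inequality, and $\mathbb E\langle\epsilon,M\epsilon\rangle^2\le3(\operatorname{tr}M)^2$. Thus $\mathbb EX\ge\mu$ and $\mathbb EX^2\le3\mu^2$. The Paley–Zygmund inequality gives $\operatorname{Prob}(X\ge\mu/2)\ge1/12$. By the symmetry $\epsilon\mapsto-\epsilon$,

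$$
\operatorname{Prob}(\bar f(\epsilon)\ge\mu/2)\ge1/24 .
$$

On the other hand,

$$
\mathbb E\big[h^2M_{jj}+h|\ell_j|\big]\le\tfrac1{49}\operatorname{tr}M+\tfrac17\|\ell\|\le\mu/4,
$$

so $\bar f(h\mathbf e_j)\le\mu/2$ with probability at least $\frac12$.

By independence, $\bar f(h\mathbf e_j)\le\bar f(\epsilon)$ with probability at least $1/48$. On that event, at least one value of $o$ satisfies

$$
f(o,h\mathbf e_j)\le f(1-o,\epsilon).
$$

A strictly convex quadratic attains its minimum over a segment in the half adjacent to an endpoint of smaller or equal value. Hence, with probability at least $1/96$, the recourse flow has $w_j\ge h/2$. In that case

$$
\Phi(u(\xi,x))\ge\tfrac\tau p(h/2)^p\gtrsim N^{(d-1)/2}\,\bar\Phi .
$$

Choose $\tau$ large and apply Lemma 2.5, as in Corollary 4.5. □

**5.4 Remark** *The zero travel times in Theorem 5.3 are inessential. For a given design and $x$, the recourse flow does not depend on the travel times, so every zero parameter $\eta_a,\tau_a$ can be replaced by a small positive one. Both network constructions do rely on random, binding capacities. We leave open the worst-case order when only the demand is random, and whether Theorem 5.2 holds on networks of polynomial size.*
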